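\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{mainthm}{Theorem}
\renewcommand{\themainthm}{\Alph{mainthm}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\CC}{\mathbb C}
\newcommand{\DUC}{\mathsf{DUC}}
\newcommand{\CDUC}{\mathsf{CDUC}}
\newcommand{\DOC}{\mathsf{DOC}}
\newcommand{\aP}{\alpha_{\mathrm{PPT}}}
\newcommand{\aE}{\alpha_{\mathrm{EB}}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Tr}{Tr}

\title[Sharp thresholds for random diagonal covariant channels]{Sharp entanglement thresholds for random diagonal covariant quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

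\begin{document}

\begin{abstract}
We determine when a Haar-random quantum channel on $\mathcal M_d(\CC)$ with environment dimension $s$, twirled by a diagonal group, has a positive partial transpose (PPT) and when it is entanglement breaking (EB), as $d\to\infty$. Nechita and Park proved the EB property for $s\gtrsim d^{2+\epsilon}$. For diagonal orthogonal and conjugate diagonal unitary covariance, we show that both properties appear at $s=4d$, in a window of width $d^{1/3}$ described by the Tracy--Widom law. The probability of being PPT but not EB tends to zero uniformly in $s$. For diagonal unitary covariance, both thresholds are logarithmic and they differ: they are asymptotic to $2\log d/\log(27/16)$ for PPT and to $\log d/\log((4+\pi)^2/(16\pi))$ for EB.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A quantum channel is \emph{entanglement breaking} (EB) when its Choi matrix is separable, and \emph{PPT} when that matrix has a positive partial transpose. The first property implies the second and is much harder to test. Random channels give a way of measuring how far apart the two are. For the channel on $\mathcal M_d(\CC)$ defined by a Haar isometry $\CC^d\to\CC^d\otimes\CC^s$, the PPT property appears at $s\sim4d^2$ \cite{Aub12}, whereas the EB property requires $s$ of order $d^3$, up to logarithmic factors \cite{ASY14}.

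Nechita and Park \cite{NP} asked how symmetry changes this picture. They averaged the random channel over a group, and obtained their richest models from the diagonal groups:
\begin{itemize}
\item diagonal unitary covariant (DUC) channels;
\item conjugate diagonal unitary covariant (CDUC) channels;
\item diagonal orthogonal covariant (DOC) channels.
\end{itemize}
By \cite[Theorem A]{NP}, all three random channels are asymptotically EB when $s\gtrsim d^{2+\epsilon}$. The DUC channel is not PPT for fixed $s$, and is PPT for $s\gtrsim d^\epsilon$. The other two are not PPT for $s\le(4-\epsilon)d$, and are PPT for $s\gtrsim d^{1+\epsilon}$. For $s\sim cd$ with $c>4$, the limiting spectrum of their partial transpose was shown to be positive, but negative outliers were not excluded. We know of no later improvement of these ranges.

In this work we locate all six thresholds, with their constants. The first two columns of the table summarize the results.

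\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c||c|c||c|}
\hline
Symmetry & PPT threshold & EB threshold & EB range in \cite{NP}\\ \hline\hline
DUC & $\aP\log d$ & $\aE\log d$ & $s\gtrsim d^{2+\epsilon}$\\ \hline
CDUC & $4d$ & $4d$ & $s\gtrsim d^{2+\epsilon}$\\ \hline
DOC & $4d$ & $4d$ & $s\gtrsim d^{2+\epsilon}$\\ \hline
\end{tabular}
\end{center}
Logarithms are natural, and
\[
\aP:=\frac{2}{\log(27/16)}\approx3.82,\qquad
\aE:=\frac{1}{\log\frac{(4+\pi)^2}{16\pi}}\approx68.7 .
\]

\begin{mainthm}\label{thm:A}
Let $\Phi_\DUC$ be a random DUC channel with parameters $d\to\infty$ and $s=s(d)\ge1$. Let $\mathrm P$ stand for either $\mathrm{PPT}$ or $\mathrm{EB}$.
\begin{enumerate}
\item If $s\le\alpha_{\mathrm P}(\log d-8\log\log d)$, then $\P(\Phi_\DUC\text{ is }\mathrm P)\to0$.
\item If $s\ge\alpha_{\mathrm P}(\log d+\log\log d)$, then $\P(\Phi_\DUC\text{ is }\mathrm P)\to1$.
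\item If $s\ge2\aE\log d$, then almost surely $\Phi_\DUC$ is EB for all large $d$.
\end{enumerate}
\end{mainthm}

In particular, for $s\sim c\log d$ with $\aP<c<\aE$, the Choi matrix is PPT and entangled with probability tending to one. Theorem \ref{thm:A} also corrects one entry of the informal table in \cite{NP}, which lists a constant PPT threshold for DUC channels. The formal statements of that paper are not affected.

\begin{mainthm}\label{thm:B}
Let $\Phi$ be a random CDUC channel or a random DOC channel with parameters $(d,s)$. Let $F_2$ be the Tracy--Widom distribution function of the Gaussian unitary ensemble. As $d\to\infty$:
\begin{enumerate}
\item $\displaystyle\sup_{s\ge1}\ \P(\Phi\text{ is PPT and not EB})\to0$.
\item $\displaystyle\sup_{s\ge1}\Big|\P(\Phi\text{ is EB})-F_2\Big(\frac{s-4d}{4d^{1/3}}\Big)\Big|\to0$, and the same holds for PPT.
\item If $s\ge(4+\epsilon)d$ for a fixed $\epsilon>0$, then almost surely $\Phi$ is EB for all large $d$.
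\end{enumerate}
\end{mainthm}

Item (3) settles the outlier question of \cite[Remark 5.11]{NP}. Item (1) complements recent work on the PPT$^2$ conjecture. Gulati, Nechita and Park \cite{GNP} prove that a composition of three PPT DOC maps is EB, and report a counterexample for two. By item (1), the probability that a random DOC channel is a factor in any such counterexample tends to zero, whatever the value of $s$.

The EB result of \cite{NP} splits the channel into maps supported on two coordinates, as in \cite{SN22}. We instead build separable decompositions from Gaussian vectors spread over all coordinates. The passage from random vectors to a decomposition, Lemma \ref{lem:lift}, extends to random moduli a construction with fixed moduli of M\'arquez Gonz\'alez \cite[Lemmas 1 and 2]{MG}. Rounding a Gaussian vector and expanding the rounding function in Hermite polynomials is a classical technique for Grothendieck's inequality \cite{Pis12}, where the constant $\pi/4$ also occurs. The new step for DOC channels is to round one Gaussian vector onto the moduli of a second, correlated one. This requires no spectral margin in the partial transpose, so it applies inside the critical window.

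Section \ref{sec:back} describes the models, and Section \ref{sec:crit} contains two deterministic criteria for the EB property. Theorems \ref{thm:A} and \ref{thm:B} are proved in Sections \ref{sec:DUC} and \ref{sec:DOC}. The random matrix estimates they use are proved in the appendix.

\section{Random diagonal covariant channels}\label{sec:back}

We write $[d]=\{1,\dots,d\}$ and $\la x,y\ra=y^*x$. The Euclidean, operator and Hilbert--Schmidt norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_2$. Complex Gaussian vectors are centered and circularly symmetric, and are called standard when their covariance is the identity. The letters $K,c$ denote positive constants which may change from line to line.

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(d^{-p})$ for every $p$. By the Borel--Cantelli lemma, it then holds almost surely for all large $d$, under any coupling of the different dimensions. We write $Z\to0$ w.o.p.\ if $|Z|\le\epsilon$ w.o.p.\ for each fixed $\epsilon>0$.

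\subsection{Diagonal covariant channels}
A DOC map is specified by three $d\times d$ matrices $A,B,C$ with a common diagonal:
\[
\Phi(Z)_{ii}=\sum_jA_{ij}Z_{jj},\qquad \Phi(Z)_{ij}=B_{ij}Z_{ij}+C_{ij}Z_{ji}\quad(i\ne j).
\]
It is DUC when $C$ is diagonal, and CDUC when $B$ is diagonal. The triple is \emph{triplewise completely positive} (TCP) if there are finite families $(v_{ik})$, $(w_{ik})$ of complex numbers with
\begin{equation}\label{eq:TCP}
A_{ij}=\sum_k|v_{ik}|^2|w_{jk}|^2,\quad
B_{ij}=\sum_kv_{ik}w_{ik}\bar v_{jk}\bar w_{jk},\quad
C_{ij}=\sum_kv_{ik}\bar w_{ik}\bar v_{jk}w_{jk}.
\end{equation}
The pair $(A,B)$ is \emph{pairwise completely positive} (PCP) \cite{JM19} if the first two equations can be satisfied.

\begin{proposition}[\cite{SN21}; see also {\cite[Propositions 5.1 and 5.2]{NP}}]\label{prop:SN}
\leavevmode
\begin{enumerate}
\item A DUC channel is PPT iff $|B_{ij}|^2\le A_{ij}A_{ji}$ for all $i\ne j$. It is EB iff $(A,B)$ is PCP.
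\item A CDUC channel is PPT iff $C\ge0$. It is EB iff $(A,C)$ is PCP.
\item A DOC channel is PPT iff both PPT conditions above hold. It is EB iff $(A,B,C)$ is TCP.
\end{enumerate}
\end{proposition}

TCP triples form a closed convex cone, being a linear section of the separable cone. If $(A,B,C)$ is TCP, then $(A,B)$ and $(A,C)$ are PCP, and $(DAD,DBD,DCD)$ is TCP for every positive diagonal matrix $D$.

\subsection{The random model}
Let $V:\CC^d\to\CC^d\otimes\CC^s$ be a Haar isometry and put $X=\sqrt d\,V$. Cut $X$ into blocks $X_1,\dots,X_d$ of size $s\times d$, and let $x_{ij}\in\CC^s$ be the $j$th column of $X_i$. Set
\begin{equation}\label{eq:ABC}
A_{ij}=|x_{ij}|^2,\qquad B_{ij}=\la x_{ii},x_{jj}\ra,\qquad C_{ij}=\la x_{ij},x_{ji}\ra .
\end{equation}
The random channels $\Phi_\DUC$, $\Phi_\CDUC$, $\Phi_\DOC$ of \cite[Section 5]{NP} are the three diagonal twirls of $Z\mapsto\Tr_s(VZV^*)$. Their parameters are $(A,B)/d$, $(A,C)/d$ and $(A,B,C)/d$. The factor $1/d$ plays no role in the conditions of Proposition \ref{prop:SN}.

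The law of $(x_{ij})$ is invariant under simultaneous permutations of the two indices. It is also invariant under $X_i\mapsto U_iX_i$ for arbitrary $s\times s$ unitaries $U_i$, and this operation fixes $A$. Hence, conditionally on $A$, the directions $u_i:=x_{ii}/|x_{ii}|$ are independent and uniform on the sphere.

The \emph{Gaussian model} replaces the $x_{ij}$ by independent complex Gaussian vectors $g_{ij}$ of covariance $I_s/s$. We write $\tilde B,\tilde C$ for the corresponding matrices in \eqref{eq:ABC}. The next statement is a version of \cite[Proposition 5.9]{NP} with a probability bound.

\begin{proposition}\label{prop:entries}
If $s\ge d$, then $\max_{i,j}|A_{ij}-1|\to0$ and $\max_{i\ne j}(|B_{ij}|+|C_{ij}|)\to0$ w.o.p.
\end{proposition}
\begin{proof}
See Appendix \ref{app:large}.
\end{proof}

\section{Gaussian criteria for the entanglement breaking property}\label{sec:crit}

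In this section $A,B,C$ are deterministic matrices with a common diagonal, and $A$ is entrywise nonnegative.

\begin{lemma}\label{lem:lift}
Let $y,z$ be random vectors with $|y_i|=|z_i|$ for all $i$, $\E zz^*=B$ and $\E yy^*=C$. Suppose that there are $t_1,\dots,t_d>0$ with $A_{ij}\ge(t_i/t_j)\E|z_iz_j|$ for all $i\ne j$. Then $(A,B,C)$ is TCP.
\end{lemma}
\begin{proof}
Write $z_i=r_ie^{\mathrm i\varphi_i}$ and $y_i=r_ie^{\mathrm i\psi_i}$, and put
\[
v_i=\sqrt{t_ir_i}\,e^{\mathrm i(\varphi_i+\psi_i)/2},\qquad
w_i=\sqrt{r_i/t_i}\,e^{\mathrm i(\varphi_i-\psi_i)/2}.
\]
These vectors show that $\big((t_ir_ir_j/t_j)_{ij},zz^*,yy^*\big)$ is TCP, so its expectation is TCP. It remains to increase off-diagonal entries of the first matrix. For the entry $(i,j)$, add to \eqref{eq:TCP} a term with $v$ supported on $i$ and $w$ supported on $j$.
\end{proof}

Put $\kappa=\pi/4$. If $\xi,\xi'$ are jointly complex Gaussian with unit variances and correlation $\rho$, then $\E|\xi\xi'|=m(|\rho|^2)$, where
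\[
m(u)=\kappa\sum_{k\ge0}\binom{1/2}{k}^2u^k .
\]
This classical formula follows by expanding $|\xi|$ in Laguerre polynomials of $|\xi|^2$. The function $m$ is increasing and convex, with $m(1)=1$. Gauss's summation formula gives $m'(1)=\frac{\pi}{16}\,{}_2F_1(\frac12,\frac12;2;1)=\frac14$. Consequently
\begin{equation}\label{eq:m}
\max\Big(\kappa,\frac{3+u}4\Big)\le m(u)\le\kappa+(1-\kappa)u\le\kappa e^{u/3},\qquad0\le u\le1 .
\end{equation}

\subsection{A criterion for pairs}
A \emph{cycle} is a sequence $i_1,\dots,i_k$ of $k\ge2$ distinct indices, with the convention $i_0=i_k$. We write $\rho_{ij}=|B_{ij}|/\sqrt{B_{ii}B_{jj}}$.

\begin{proposition}\label{prop:cycle}
Let $B\ge0$ have a positive diagonal. Suppose that every cycle satisfies
\begin{equation}\label{eq:cycle}
\prod_{l=1}^kA_{i_{l-1}i_l}\ \ge\ \prod_{l=1}^kA_{i_li_l}\,m(\rho_{i_{l-1}i_l}^2).
\end{equation}
Then $(A,B)$ is PCP.
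\end{proposition}
\begin{proof}
Let $z$ be Gaussian with covariance $B$, and give the edge $i\to j$ the weight $R_{ij}=A_{ij}/\E|z_iz_j|$. By \eqref{eq:cycle}, the product of the weights along any cycle is at least $1$. In particular all weights are positive. As in the usual shortest path argument, let $t_i$ be the smallest product along a walk starting at $i$, the empty walk included. The minimum exists because erasing a cycle does not increase the product. Then $t_i\le R_{ij}t_j$, and Lemma \ref{lem:lift} applies to $(A,B,B)$ with $y=z$.
\end{proof}

\subsection{A criterion for triples}
For triples we take $y$ Gaussian with covariance $C$, and look for $z$ with the same moduli and covariance $B$. The following lemma provides the rounding function.

\begin{lemma}\label{lem:round}
Let $y,y'$ be independent standard complex Gaussian variables. Let $a\in\CC$ and $b\ge0$ satisfy $|a|^2+2b^2\le1$. Then there is a measurable function $F$ with $|F(y,y')|\le|y|$ and
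\[
F(y,y')=ay+by'+R(y,y'),
\]
where $\E|R|^2\le1$ and $R$ is orthogonal to all polynomials of degree at most two in $y,y',\bar y,\bar y'$.
\end{lemma}
\begin{proof}
Multiplying $y$ by a phase, we may assume $a\ge0$. Consider the functions $F$ with $|F|\le|y|$ such that
\[
F(\omega y,\omega y')=\omega F(y,y')\quad(|\omega|=1),\qquad F(\bar y,\bar y')=\overline{F(y,y')}.
\]
They form a convex, weakly compact subset of $L^2$. Its image under $F\mapsto(\E F\bar y,\E F\bar y')$ is a compact convex set $\mathcal S\subset\mathbb R^2$. Given a real unit vector $(\alpha,\beta)$, put $u=\alpha y+\beta y'$ and $F=|y|u/|u|$. By \eqref{eq:m}, the support function of $\mathcal S$ at $(\alpha,\beta)$ is at least
\[
\E F\bar u=m(\alpha^2)\ge\frac{3+\alpha^2}4\ge\sqrt{\frac{1+\alpha^2}2}=\sqrt{\alpha^2+\beta^2/2}.
\]
The right side is the support function of the ellipse $\{a^2+2b^2\le1\}$, so $(a,b)\in\mathcal S$. For a corresponding $F$, the remainder $R$ is orthogonal to $y$ and $y'$, and $\E|R|^2\le\E|F|^2\le1$. Phase equivariance makes $R$ orthogonal to every other monomial of degree at most two.
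\end{proof}

\begin{theorem}\label{thm:TCP}
For every $\delta\in(0,1)$ and $L\ge1$ there is $\epsilon>0$, independent of $d$, with the following property. Suppose that all diagonal entries of $A,B,C$ equal $1$, that $\lambda I\le B\le LI$ for some $\lambda\in[0,1)$, and that $0\le C\le LI$. Put $S=(B-\lambda I)^{1/2}C^{1/2}$. If
\[
|S_{ii}|^2\ge1-2\lambda+\delta,\qquad A_{ij}\ge\tfrac45,\qquad|B_{ij}|,|C_{ij}|,|S_{ij}|\le\epsilon
\]
for all $i$ and all $j\ne i$, then $(A,B,C)$ is TCP.
\end{theorem}
\begin{proof}
Let $\mathcal K$ be the set of matrices $\E zz^*$, where $(y,z)$ ranges over all pairs of random vectors such that $y$ is Gaussian with covariance $C$ and $|z_i|=|y_i|$ for all $i$. Taking mixtures shows that $\mathcal K$ is convex. For small $\epsilon$ and $i\neq j$, \eqref{eq:m} gives $\E|y_iy_j|\le\kappa+\epsilon^2\le4/5$. By Lemma \ref{lem:lift}, it suffices to prove that $B\in\mathcal K$.

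\smallskip
\emph{Step 1: if $W$ is Hermitian with zero diagonal and $\sum_j|W_{ij}|\le\pi/8$ for all $i$, then $I+W\in\mathcal K$.}
Put $w_{ij}=W_{ij}/\E|y_iy_j|$, so that $\sum_j|w_{ij}|\le1/2$. Assign to each pair $\{i,j\}$, one after the other, a subset of $[0,1]$ of measure $|w_{ij}|$ disjoint from the subsets already assigned to pairs meeting $\{i,j\}$. This is possible because those subsets have total measure at most $1-2|w_{ij}|$. A uniform point of $[0,1]$ then selects a matching, which contains $\{i,j\}$ with probability $|w_{ij}|$.

Given the matching, choose uniform phases $\omega_i$, independent except for the constraint $\omega_i\bar\omega_j=w_{ij}/|w_{ij}|$ on each matched pair. Then $\E\omega_i\bar\omega_j=w_{ij}$ for $i\ne j$. With $\omega$ independent of $y$, the vector $z_i=|y_i|\omega_i$ satisfies $\E zz^*=I+W$.

\smallskip
\emph{Step 2: rounding.} Put $\eta=\delta/2$. Let $\xi,\xi'$ be independent standard Gaussian vectors in $\CC^d$, and set
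\[
y=C^{1/2}\xi,\qquad h=\sqrt{1+\eta}\,\Big((B-\lambda I)^{1/2}\xi+\sqrt{\delta/4}\,\xi'\Big).
\]
Write $h_i=a_iy_i+b_iy_i'$, with $b_i\geq 0$ and $y_i'$ standard and independent of $y_i$. Then
\[
a_i=\sqrt{1+\eta}\,S_{ii},\qquad b_i^2=(1+\eta)\big(1-\lambda+\delta/4-|S_{ii}|^2\big)\ge\delta/4,
\]
since $|S_{ii}|^2\le1-\lambda$ by the Cauchy--Schwarz inequality. Moreover
\[
|a_i|^2+2b_i^2=(1+\eta)\big(2-2\lambda+\eta-|S_{ii}|^2\big)\le(1+\eta)(1-\eta)\le1 .
\]
Lemma \ref{lem:round} gives functions $F_i=h_i+R_i$ of $(y_i,y_i')$ with $|F_i|\le|y_i|$. Every point of a disc is the midpoint of a chord. So we can choose $z_i$ with $|z_i|=|y_i|$ which, conditionally on $(\xi,\xi')$, are independent with means $F_i$.

The conditional expectation of $h_i$ given $(y_j,y_j')$ is linear, hence $\E h_i\bar R_j=0$. Therefore
\begin{equation}\label{eq:over}
\E zz^*=I+(1+\eta)(B-I)+W\in\mathcal K,
\end{equation}
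where $W_{ii}=0$ and $W_{ij}=\E R_i\bar R_j$ for $i\ne j$.

\smallskip
\emph{Step 3: removing the error.} For $i\ne j$, let $r_{ij}\le1$ be the operator norm of the cross-covariance of $(y_i,y_i')$ and $(y_j,y_j')$. View these as real Gaussian vectors, diagonalize the cross-covariance by a singular value decomposition, and expand $R_i,R_j$ in Hermite polynomials. Only degrees at least three occur, so $|W_{ij}|\le r_{ij}^3$. Since $y_i'=(h_i-a_iy_i)/b_i$, we have
\[
r_{ij}\le K_\delta\big(|B_{ij}|+|C_{ij}|+|S_{ij}|+|S_{ji}|\big).
\]
The rows and columns of $B,C,S$ have Euclidean norm at most $L$. Thus $\sum_j|W_{ij}|\le K_\delta L^2\epsilon$, which is at most $\eta\pi/8$ for small $\epsilon$. By Step 1, $I-W/\eta\in\mathcal K$. Averaging this matrix and \eqref{eq:over}, with weights $\eta/(1+\eta)$ and $1/(1+\eta)$, gives $B\in\mathcal K$.
\end{proof}

\section{Random diagonal unitary covariant channels}\label{sec:DUC}

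We return to the random matrices \eqref{eq:ABC}. Two comparisons with the Gaussian model are needed. The first bounds expectations along cycles of any length.

\begin{proposition}\label{prop:dom}
There are an absolute constant $K$ and an event $\mathcal G$, holding w.o.p., such that the following is true for $K\le s\le d$. Let $i_1,\dots,i_k$ be a cycle. Let $F\ge0$ be a measurable function of the $k$ vectors $(x_{i_li_l},x_{i_{l-1}i_l})\in\CC^{2s}$, unchanged when any one of them is multiplied by a positive number. Then
\[
\E[F(x)\mathbf 1_{\mathcal G}]\le K^k\,\E F(g).
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:small}.
\end{proof}

The second comparison produces the obstructions. For $\tau\in(0,1)$ and $r\in[0,1)$, call a pair $\{i,j\}$ \emph{$(\tau,r)$-atypical} if
\[
A_{ii},A_{jj}\ge1+\tau,\qquad A_{ij},A_{ji}\le(1-\tau)\Big(1-\frac1{2s}\Big),\qquad\rho_{ij}^2\ge r .
\]

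\begin{proposition}\label{prop:pairs}
Fix $\tau$ and $r$. Suppose that $1\le s=O(\log d)$, $n\le d$, and
\[
n^2s^{-2}\big((1-\tau^2)^2(1-r)\big)^s\to\infty .
\]
Then $[n]$ contains a $(\tau,r)$-atypical pair with probability tending to one.
\end{proposition}
\begin{proof}
See Appendix \ref{app:small}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:A}]
If $s\ge d$, Proposition \ref{prop:entries} shows that w.o.p.\ $A_{ij}\ge A_{jj}m(\rho_{ij}^2)$ for all $i\ne j$. The channel is then EB by Proposition \ref{prop:cycle}. We may therefore assume $s\le d$.

In the Gaussian model, norms and directions are independent, and
\[
\E|g_{ij}|^{2\theta}=\frac{\Gamma(s+\theta)}{s^\theta\Gamma(s)}\quad(\theta>-s),\qquad
\E\rho_{12}^{2\theta}=\frac{\Gamma(1+\theta)\Gamma(s)}{\Gamma(s+\theta)}\quad(\theta\ge0).
\]

\smallskip
\emph{Above the PPT threshold.} Take $\theta=s/3$ and $F=\big(|B_{ij}|^2/(A_{ij}A_{ji})\big)^\theta$. By Stirling's formula,
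\[
\E F(g)=\frac{\Gamma(1+\theta)\Gamma(s+\theta)\Gamma(s-\theta)^2}{\Gamma(s)^3}\le K\sqrt s\,\Big(\frac{16}{27}\Big)^s .
\]
Proposition \ref{prop:dom} with $k=2$, Markov's inequality and a union bound give
\[
\P(\Phi_\DUC\text{ is not PPT})\le\P(\mathcal G^c)+Kd^2\sqrt s\,e^{-2s/\aP}.
\]
The last term decreases in $s$, and tends to zero at $s=\aP(\log d+\log\log d)$.

\smallskip
\emph{Below the PPT threshold.} Take $\tau=1/3$, $r=1/4$ and $n=d$. Since $(1-\tau^2)^2(1-r)=16/27$, Proposition \ref{prop:pairs} applies in the range of item (1). An atypical pair violates the PPT condition, because
\[
|B_{ij}|^2\ge\tfrac14\big(\tfrac43\big)^2=\big(\tfrac23\big)^2>A_{ij}A_{ji}.
\]

\smallskip
\emph{Above the EB threshold.} From now on let $\tau=(1-\kappa)/(1+\kappa)$, so that
\[
\frac{1-\tau}{1+\tau}=\kappa,\qquad1-\tau^2=\frac{16\pi}{(4+\pi)^2}=e^{-1/\aE}.
\]
Put $\theta=\tau s$. For a cycle of length $k$, let $F$ be the $\theta$th power of the right side of \eqref{eq:cycle} divided by its left side. By \eqref{eq:m}, in the Gaussian model,
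\[
\E F(g)\le\Big(\kappa^\theta\frac{\Gamma(s+\theta)\Gamma(s-\theta)}{\Gamma(s)^2}\Big)^k\ \E\exp\Big(\frac\theta3\sum_{l=1}^k\rho_{i_{l-1}i_l}^2\Big).
\]
Stirling's formula bounds the expression in the first parentheses by
\[
K\big(\kappa^\tau(1+\tau)^{1+\tau}(1-\tau)^{1-\tau}\big)^s=K(1-\tau^2)^s .
\]
We have $\E(s\rho_{12}^2)^p\le p!$ for integers $p\geq0$, hence $\E e^{s\rho_{12}^2/2}\le2$. The variables $\rho$ along a path are independent, by unitary invariance. Separating one edge of the cycle by the Cauchy--Schwarz inequality, and using $2\theta/3\le s/2$, we bound the last expectation by $2^{k/2}$.

There are at most $d^k$ cycles of length $k$. Propositions \ref{prop:cycle} and \ref{prop:dom} and Markov's inequality now give
\[
\P(\Phi_\DUC\text{ is not EB})\le\P(\mathcal G^c)+\sum_{k\ge2}\big(Kde^{-s/\aE}\big)^k .
\]
This tends to zero in the range of item (2). It is $O(d^{-2})$ in the range of item (3), which therefore follows from the Borel--Cantelli lemma.

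\smallskip
\emph{Below the EB threshold.} Put $N=\lceil\log d\rceil^6$, and take $2N$ disjoint subsets of $[d]$ of size $n=\lfloor d/(2N)\rfloor$. In the range of item (1),
\[
n^2s^{-2}(1-\tau^2)^{2s}\ge c\log^2d .
\]
By Proposition \ref{prop:pairs} and permutation invariance, the expected fraction of subsets without a $(\tau,0)$-atypical pair tends to zero. So with probability tending to one there is a family $\mathcal M$ of $N$ disjoint such pairs, which we choose as a function of $A$. Condition on $A$ and define
\[
\Psi(f)=\frac sN\sum_{\{i,j\}\in\mathcal M}|\la u_i,f\ra|\,|\la u_j,f\ra|,\qquad f\in\CC^s .
\]
For a unit vector $f$, this is an average of $N$ independent variables in $[0,s]$. Their mean is at least $\kappa$, since a standard Gaussian vector $\xi\in\CC^s$ satisfies
\[
\sqrt\kappa=\E|\la\xi,f\ra|=\E|\xi|\cdot\E|\la u_i,f\ra|\le\sqrt s\,\E|\la u_i,f\ra| .
\]
The function $\Psi$ is $2s$-Lipschitz on the unit sphere, which has a $1/(16s^2)$-net with at most $(33s^2)^{2s}$ points. Apply Hoeffding's inequality with deviation $1/(8s)$ at each point of the net. Outside an event of probability at most $(33s^2)^{2s}e^{-N/(32s^4)}=o(1)$, we obtain
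\begin{equation}\label{eq:witness}
\Psi(f)\ge\Big(\kappa-\frac1{4s}\Big)|f|^2\qquad\text{for all }f\in\CC^s .
\end{equation}

Suppose that \eqref{eq:witness} holds and that $(A,B)$ is PCP. Put $z_{ik}=v_{ik}w_{ik}$ in \eqref{eq:TCP}. The vectors $(z_{ik})_k$ have the same Gram matrix $B$ as the vectors $x_{ii}$, and the latter span $\CC^s$ almost surely. A linear isometry therefore maps each $x_{ii}$ to $(z_{ik})_k$. In other words, $z_{ik}=\la x_{ii},f_k\ra$ for vectors $f_k$ with $\sum_k|f_k|^2=s$. By the Cauchy--Schwarz inequality,
\[
\sqrt{A_{ij}A_{ji}}\ge\sum_k|z_{ik}z_{jk}|=\sqrt{A_{ii}A_{jj}}\sum_k|\la u_i,f_k\ra|\,|\la u_j,f_k\ra| .
\]
Divide by $\sqrt{A_{ii}A_{jj}}$ and average over $\mathcal M$. This gives
\[
\kappa\Big(1-\frac1{2s}\Big)\ge\frac1s\sum_k\Psi(f_k)\ge\kappa-\frac1{4s},
\]
which is false since $\kappa>1/2$. Hence the channel is not EB, with probability tending to one.
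\end{proof}

\section{Random CDUC and DOC channels}\label{sec:DOC}

For these two classes the PPT property forces $C\ge0$. The limiting spectral distribution of $C$ was computed in \cite{NP}. We need the behavior of its extreme eigenvalues.

\begin{proposition}\label{prop:edge}
If $s\ge d$, then $\|C-I\|-2\sqrt{d/s}\to0$ w.o.p. If $d\le s\le5d$, then the distribution function of
\[
\chi_d:=d^{2/3}\Big(\sqrt{s/d}\,\big(1-\lambda_{\min}(C)\big)-2\Big)
\]
converges to $F_2$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:large}.
\end{proof}

Let $\hat A,\hat B,\hat C$ be obtained by dividing the $(i,j)$ entries of $A,B,C$ by $\sqrt{A_{ii}A_{jj}}$. Write $\hat C_+$ for the positive part of $\hat C$.

\begin{proposition}\label{prop:S}
Suppose that $\limsup d/s\le1/4$, and fix $\epsilon>0$. Then w.o.p.\ $\frac29I\le\hat B\le3I$, $\|\hat C\|\le3$, and the matrix $S=(\hat B-\frac29I)^{1/2}\hat C_+^{1/2}$ satisfies
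\[
\min_i|S_{ii}|\ge0.748,\qquad\max_{i\ne j}|S_{ij}|\le\epsilon .
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:large}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:B}]
For either choice of $\Phi$, Proposition \ref{prop:SN} gives
\[
(A,B,C)\text{ is TCP}\implies\Phi\text{ is EB}\implies\Phi\text{ is PPT}\implies C\ge0 .
\]
Note that $0.748^2>1-\frac49+\frac1{300}$. Apply Theorem \ref{thm:TCP} to $(\hat A,\hat B,\hat C)$ with $\lambda=2/9$, $\delta=1/300$ and $L=3$. By Propositions \ref{prop:entries} and \ref{prop:S}, whenever $\limsup d/s\le1/4$ the implication
\begin{equation}\label{eq:key}
C\ge0\implies(A,B,C)\text{ is TCP}
\end{equation}
holds w.o.p. If $s\ge(4+\epsilon)d$, Proposition \ref{prop:edge} also gives $C\ge0$ w.o.p. This proves (3).

It suffices to prove (1) and (2) along an arbitrary sequence $s(d)$. Passing to subsequences, we may assume that $s/d\to\ell\in[0,\infty]$. Put $\sigma_d=(s-4d)/(4d^{1/3})$.

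If $\ell<4$, then $\P(\Phi\text{ is PPT})\to0$ by \cite[Theorem 5.10 (3), (4)]{NP}, and $F_2(\sigma_d)\to0$. If $\ell>4$, then $\P(\Phi\text{ is EB})\to1$ by (3), and $F_2(\sigma_d)\to1$.

If $\ell=4$, then by \eqref{eq:key} the PPT and EB events both differ from $\{C\ge0\}$ by an event of vanishing probability. Furthermore,
\[
C\ge0\iff\chi_d\le d^{2/3}\big(\sqrt{s/d}-2\big)=(1+o(1))\sigma_d .
\]
Since $F_2$ is continuous, the convergence of distribution functions in Proposition \ref{prop:edge} is uniform. Hence $\P(C\ge0)-F_2(\sigma_d)\to0$.
\end{proof}

\appendix
\section{Technical lemmas and proofs}

\subsection{General results about random matrices}
We use the following standard facts, together with Gaussian concentration and the inequalities of Hoeffding and Bernstein \cite{Ver18}.

\smallskip\noindent
(F1) \emph{Nets} \cite[Chapter 4]{Ver18}. If a random $p\times q$ matrix satisfies $\P(|w^*Mu|>t)\le\beta$ for all unit vectors $u,w$, then $\P(\|M\|>2t)\le81^{p+q}\beta$.

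\smallskip\noindent
(F2) \emph{The Hanson--Wright inequality} \cite[Chapter 6]{Ver18}. For a standard Gaussian vector $\xi$ and a fixed matrix $M$, $\P(|\xi^*M\xi-\Tr M|>t\|M\|_2)\le Ke^{-ct}$.

\smallskip\noindent
(F3) \emph{Corners of Haar unitaries} \cite[Chapter 3]{For10}. If $p+q\le n$, the $p\times q$ corner $Y$ of an $n\times n$ Haar unitary has density proportional to $\det(I-Y^*Y)^{n-p-q}$ on $\{\|Y\|<1\}$.

\smallskip\noindent
(F4) \emph{Wishart matrices} \cite[Chapter 5]{BS10}. For $s\ge d$, the extreme eigenvalues of $\tilde B$ are $(1\pm\sqrt{d/s})^2+o(1)$ in probability. By Gaussian concentration of singular values, this holds w.o.p.

\smallskip\noindent
(F5) \emph{Wigner matrices} \cite[Theorems 2.1, 2.2 and 2.4]{EYY12}. Let $H$ be a $d\times d$ Hermitian matrix with independent centered entries on and above the diagonal, whose laws may depend on $d$. Assume that $\E|H_{ij}|^2=1/d$, that $\E H_{ij}^2=0$ for $i\ne j$, and that the $\sqrt d\,H_{ij}$ have uniformly subexponential tails. Let $\mathrm{SC}$ be the semicircle law on $[-2,2]$. Then:
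\begin{itemize}
\item[(a)] W.o.p.\ the extreme eigenvalues are within $d^{-1/2}$ of $\pm2$, and for all $t\in(0,1)$ at most $Kdt^{3/2}+d^{1/10}$ eigenvalues lie below $-2+t$.
\item[(b)] For continuous $f$, $\max_{i,j}|f(H)_{ij}-\delta_{ij}\int f\,\mathrm{dSC}|\to0$ w.o.p.
\item[(c)] The distribution function of $d^{2/3}(-\lambda_{\min}(H)-2)$ converges to $F_2$.
\end{itemize}
Item (b) is stated in \cite{EYY12} for resolvents. It extends to continuous $f$ by uniform approximation on $[-3,3]$ with linear combinations of Poisson kernels. The hypotheses of (F5) hold for
\[
H=\sqrt{s/d}\,(\tilde C-I),
\]
because each $\sqrt d\,H_{ij}$ is a normalized sum of $s$ independent, centered, subexponential variables of variance one, which are rotation invariant when $i\ne j$.

\begin{lemma}\label{lem:G}
There is an absolute constant $K_0$ such that the event $\mathcal G=\{\max_i\|X_i\|^2\le K_0(1+d/s)\}$ holds w.o.p., uniformly in $s$.
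\end{lemma}
\begin{proof}
For unit vectors $u,w$, the variable $w^*X_iu/\sqrt d$ is distributed as a coordinate of a uniform unit vector in $\CC^{ds}$. Thus $\P(|w^*X_iu|^2>t)=(1-t/d)_+^{ds-1}\le e^{-st/2}$. Apply (F1) with $t=K(1+d/s)$, and take a union bound over $i$.
\end{proof}

\subsection{Small environments}\label{app:small}

\begin{proof}[Proof of Proposition \ref{prop:dom}]
Take $\mathcal G$ from Lemma \ref{lem:G}, and reveal the columns $i_1,\dots,i_k$ of $V$ in this order. Given the earlier ones, column $i_l$ is distributed as a positive multiple of $(I-\Pi)\xi$. Here $\xi\in\CC^{ds}$ is standard Gaussian and $\Pi$ projects onto the span of the earlier columns.

The $2s$ coordinates of $(I-\Pi)\xi$ in blocks $i_l$ and $i_{l-1}$ have covariance $I-W_lW_l^*$, where $W_l$ consists of those $2s$ rows of the earlier columns. The event $\mathcal G_l=\{\|W_l\|^2\le4K_0/s\}$ depends only on the earlier columns, and it contains $\mathcal G$ because $s\le d$. On $\mathcal G_l$, for $s\ge8K_0$, the density of these coordinates is at most
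\[
\det(I-W_lW_l^*)^{-1}\le(1-4K_0/s)^{-2s}\le K
\]
times the standard Gaussian density.

Bound $\mathbf 1_{\mathcal G}$ by $\prod_l\mathbf 1_{\mathcal G_l}$ and integrate the columns in reverse order. By the scale invariance of $F$, each step replaces one argument by an independent Gaussian vector, at the cost of a factor $K$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pairs}]
Consider first the Gaussian model. By Stirling's formula, the density of $|g_{ij}|^2$ at $t$ is at least $c\sqrt s\,t^{-1}(te^{1-t})^s$. Integrating over intervals of length of order $1/s$ gives
\begin{align*}
p_+&:=\P\big(|g_{11}|^2\ge1+\tau\big)\ge cs^{-1/2}\big((1+\tau)e^{-\tau}\big)^s,\\
p_-&:=\P\big(|g_{12}|^2\le(1-\tau)(1-\tfrac1{2s})\big)\ge cs^{-1/2}\big((1-\tau)e^{\tau}\big)^s .
\end{align*}
Since $\P(\rho_{12}^2\ge r)=(1-r)^{s-1}$, a given pair is atypical with probability $p=p_+^2p_-^2(1-r)^{s-1}$. The hypothesis gives $n^2p\to\infty$, and in particular $p\ge d^{-2}$ for large $d$. Two disjoint pairs are both atypical with probability $p^2$. For two pairs sharing one index the probability is $p^2/p_+\le p^{3/2}$, because $\rho_{12}$ and $\rho_{13}$ are independent.

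We claim that these three probabilities change only by factors $1+o(1)$ in the Haar model. They depend on the $4s\times4$ corner $Y=(x_{ij}/\sqrt d)_{i,j\le4}$ of $V$. In both models, the set where all sixteen vectors have norm at most $\log d$ has probability $1-O(e^{-c\log^2d})=1-o(p^2)$. This follows from a union bound over their coordinates. Uniformly on that set,
\[
(ds-4s-4)\log\det(I-Y^*Y)=-s\sum_{i,j\le4}|x_{ij}|^2+O\Big(\frac{s\log^4d}{d}\Big).
\]
By (F3), the ratio of the two densities on the set is a constant times $1+o(1)$. The constant tends to one, since both laws give the set mass $1-o(1)$. This proves the claim.

The number $Z$ of atypical pairs in $[n]$ thus satisfies $\E Z\sim n^2p/2\to\infty$ and
\[
\E Z^2\le(1+o(1))(\E Z)^2+Kn^3p^{3/2}+\E Z=(1+o(1))(\E Z)^2 .
\]
Chebyshev's inequality gives $\P(Z=0)\to0$.
\end{proof}

\subsection{Large environments}\label{app:large}
We couple the two models by Gram--Schmidt orthogonalization, as in \cite{Jia06}. The norm estimate below is too weak for the scale $d^{-2/3}$ of the edge, so we also bound compressions to subspaces of small dimension.

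\begin{lemma}\label{lem:couple}
Let $s\ge d$. The Haar and Gaussian models can be coupled so that w.o.p.
\[
\max_{i,j}|g_{ij}-x_{ij}|+\|\tilde B-B\|+\|\tilde C-C\|\le Kd^{-1/2}.
\]
Moreover, if the orthogonal projection $\Pi$ is a measurable function of $X$ and $k$ denotes its rank, then w.o.p.
\[
\|\Pi(\tilde C-C)\Pi\|\le K(\sqrt k+\log d)/d .
\]
\end{lemma}
\begin{proof}
Put $\nu=(ds)^{-1/2}\le1/d$. The QR decomposition of the $ds\times d$ matrix $G=(g_{ij})$ reads $G=XT$. The upper triangular matrix $T$ is independent of $X$ and has independent entries. Those above the diagonal are complex Gaussian of variance $\nu^2$, and $dsT_{jj}^2$ has the Gamma law of shape $ds-j+1$.

Let $D$ be the diagonal part of $T$, and let $\zeta_j$ be the $j$th column of $T-D$. W.o.p.\ $\|D-I\|\le\nu\log d$ and $\max_j|\zeta_j|\le2\nu\sqrt d$. Also $\max_i\|X_i\|\le K$ on $\mathcal G$. The identity
\begin{equation}\label{eq:QR}
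g_{ij}=T_{jj}x_{ij}+X_i\zeta_j
\end{equation}
now gives the bound on $|g_{ij}-x_{ij}|$.

\smallskip
\emph{The matrix $B$.} Given $X\in\mathcal G$ and unit vectors $u,w$, the sum $\sum_iu_iw^*X_i\zeta_i$ is Gaussian with variance at most $K\nu^2$. By (F1), the matrix with columns $X_i\zeta_i$ has norm at most $K\nu\sqrt{s+d}\le Kd^{-1/2}$ w.o.p. The matrix with columns $g_{ii}$ has bounded norm w.o.p., by (F4). By \eqref{eq:QR}, it is within $Kd^{-1/2}$ of the matrix with columns $x_{ii}$. The same then holds for their Gram matrices $\tilde B$ and $B$.

\smallskip
\emph{An auxiliary bound.} Let $N_j$ be the $d\times d$ matrix whose $i$th row is $x_{ji}^*X_i$. We claim that $\max_j\|N_j\|\le K$ w.o.p. Replace each $X_i$ by $U_iX_i$, with independent Haar unitaries $U_i$. This preserves the law of $X$ and the event $\mathcal G$. The $i$th row becomes $(U_i^*U_jx_{ji})^*X_i$.

Condition on $X\in\mathcal G$ and on $U_j$. The vectors $U_i^*U_jx_{ji}$, $i\ne j$, are independent and uniform on spheres of bounded radius in $\CC^s$. For unit vectors $u,w$, the variable $w^*N_ju$ is therefore a bounded term, from $i=j$, plus a centered subgaussian sum with variance proxy $K/s$. Since $s\ge d$, the claim follows from (F1).

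\smallskip
\emph{The matrix $C$.} By \eqref{eq:QR},
\begin{equation}\label{eq:expand}
\tilde C=DCD+DZ+Z^*D+M,\qquad Z_{ij}=(N_j\zeta_j)_i,\qquad M_{ij}=\zeta_i^*X_j^*X_i\zeta_j .
\end{equation}
Condition on an $X$ for which all $\|X_i\|$ and $\|N_j\|$ are at most $K$, and fix unit vectors $u,w$. The variable $w^*Zu=\sum_ju_jw^*N_j\zeta_j$ is Gaussian with variance at most $K\nu^2$.

The variable $w^*Mu$ is a quadratic form in independent standard Gaussians. Its matrix is a principal submatrix of the block matrix $(\nu^2\bar w_iu_jX_j^*X_i)_{i,j}$. Hence its trace has modulus at most $K\nu^2d\le K\nu$, and its Hilbert--Schmidt norm is at most $K\nu^2\sqrt d$. For $1\le t=O(d)$ we have $t\nu^2\sqrt d=O(\nu\sqrt t)$, so (F2) shows that
\[
|w^*Zu|+|w^*Mu|=O(\nu\sqrt t)\quad\text{with probability at least }1-Ke^{-ct}.
\]
Under the conditioning, $\Pi$ is fixed. Apply (F1) on its range, with $t$ a large constant multiple of $k+\log^2d$. We obtain w.o.p.
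\[
\|\Pi Z\Pi\|+\|\Pi M\Pi\|\le K\nu(\sqrt k+\log d).
\]
The choice $\Pi=I$ gives $\|Z\|+\|M\|\le Kd^{-1/2}$. As $\|\tilde C\|\le4$ w.o.p.\ by (F5a), \eqref{eq:expand} implies $\|C\|\le K$. Replacing $D$ by $I$ in \eqref{eq:expand} thus changes the right side by at most $K\nu\log d$ in norm. Both estimates for $\tilde C-C$ follow.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:entries}]
In the Gaussian model the statement follows from Bernstein's inequality and a union bound. Lemma \ref{lem:couple} transfers it to the Haar model.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:edge}]
The first claim follows from (F5a) and Lemma \ref{lem:couple}. For the second, put $\Delta=\tilde C-C$, $\mu=\lambda_{\min}(C)$ and $\eta=d^{-2/7}$. Let $\Pi$ be the spectral projection of $C$ for $[\mu,\mu+\eta]$. All estimates below hold w.o.p.

We have $\|\Delta\|\le Kd^{-1/2}\le\eta/2$. By Weyl's inequality, the rank of $\Pi$ is at most the number of eigenvalues of $\tilde C$ not exceeding $\lambda_{\min}(\tilde C)+2\eta$. Since $s\le5d$, the corresponding eigenvalues of $H$ lie below $-2+5\eta$. By (F5a) the rank is at most $Kd^{4/7}$, and Lemma \ref{lem:couple} gives $\|\Pi\Delta\Pi\|\le Kd^{-5/7}$.

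Testing $\tilde C$ on a lowest eigenvector of $C$ shows that $\lambda_{\min}(\tilde C)\le\mu+Kd^{-5/7}$. Conversely, for a unit vector $u$ with $t=|(I-\Pi)u|$,
\[
u^*\tilde Cu\ge\mu+\eta t^2-\|\Pi\Delta\Pi\|-2\|\Delta\|t-\|\Delta\|t^2
\ge\mu-\|\Pi\Delta\Pi\|-\frac{2\|\Delta\|^2}{\eta}.
\]
Therefore $|\lambda_{\min}(\tilde C)-\mu|\le Kd^{-5/7}=o(d^{-2/3})$, and (F5c) completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:S}]
Let $C'$ be $\tilde C$ with its diagonal entries replaced by $1$. This matrix is independent of $\tilde B$. By Lemma \ref{lem:couple} and Proposition \ref{prop:entries},
\[
\|\hat B-\tilde B\|+\|\hat C-C'\|+\|C'-\tilde C\|\to0\quad\text{w.o.p.}
\]
By (F4), the spectrum of $\tilde B$ lies w.o.p.\ in any fixed neighborhood of $[1/4,9/4]$. Together with (F5a), this gives the stated bounds on $\hat B$ and $\hat C$.

Let $f$ be a compactly supported Lipschitz function equal to $\sqrt{x-2/9}$ on $[0.24,3]$, and let $q(x)=\sqrt{\max(x,0)}$. Functional calculus is uniformly continuous on bounded sets, so $\|S-f(\tilde B)q(C')\|\to0$ w.o.p.

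Unitary invariance gives $\E f(\tilde B)=p_dI$, where $p_d=\E\Tr f(\tilde B)/d$. The matrix $f(\tilde B)$ is a $K$-Lipschitz function of $(g_{ii})_i$ in Hilbert--Schmidt norm. To see this, apply the Lipschitz function $t\mapsto f(t^2)$ to the Hermitian dilation of the matrix with rows $g_{ii}^\top$. Conditionally on $C'$, Gaussian concentration and a union bound then yield
\[
\max_{i,j}\big|(f(\tilde B)q(C'))_{ij}-p_d\,q(C')_{ij}\big|\to0\quad\text{w.o.p.}
\]
Put $q_d=\int q(1+x\sqrt{d/s})\,\mathrm{dSC}(x)$. The functions $x\mapsto q(1+\gamma x)$, $\gamma\in[0,1]$, form a compact family in the uniform norm on $[-3,3]$. Hence (F5b) applies to $q(\tilde C)$, and we conclude that
\[
\max_{i,j}|S_{ij}-p_dq_d\delta_{ij}|\to0\quad\text{w.o.p.}
\]

It remains to bound $q_d$ and $p_d$. By symmetry and concavity, $\int\sqrt{1+\gamma x}\,\mathrm{dSC}(x)$ decreases in $\gamma\in[0,1/2]$. Thus
\[
\liminf q_d\ge\int\sqrt{1+x/2}\,\mathrm{dSC}(x)=\frac{32\sqrt2}{15\pi}>0.96 .
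\]
The mean spectral distribution of $\tilde B$ has mean $1$ and variance $d/s$. Each of its weak limit points is therefore supported in $[1/4,9/4]$, with mean $1$ and variance at most $1/4$.

Let $P$ be the quadratic polynomial which agrees with $f$ at $1/4$ and is tangent to $f$ at $4/3$. On $[1/4,9/4]$ we have $f'''>0$ and $f''<0$, so $P\le f$ there and $P$ is concave. The law with masses $4/13$ at $1/4$ and $9/13$ at $4/3$ has mean $1$ and variance $1/4$. Comparing the integrals of $P$ gives
\[
\liminf p_d\ge\frac4{13}f\Big(\frac14\Big)+\frac9{13}f\Big(\frac43\Big)=\frac{2+9\sqrt{10}}{39}>0.78 .
\]
Since $0.78\cdot0.96>0.748$, the proof is complete.
\end{proof}

\begin{thebibliography}{GNP26}

\bibitem[Aub12]{Aub12} G.~Aubrun. Partial transposition of random states and non-centered semicircular distributions. \emph{Random Matrices Theory Appl.} 1(2):1250001, 2012.

\bibitem[ASY14]{ASY14} G.~Aubrun, S.~J.~Szarek, and D.~Ye. Entanglement thresholds for random induced states. \emph{Comm. Pure Appl. Math.} 67(1):129--171, 2014.

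\bibitem[BS10]{BS10} Z.~Bai and J.~W.~Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}. Second edition, Springer, 2010.

\bibitem[EYY12]{EYY12} L.~Erd\H{o}s, H.-T.~Yau, and J.~Yin. Rigidity of eigenvalues of generalized Wigner matrices. \emph{Adv. Math.} 229(3):1435--1515, 2012.

\bibitem[For10]{For10} P.~J.~Forrester. \emph{Log-Gases and Random Matrices}. Princeton University Press, 2010.

\bibitem[GNP26]{GNP} A.~Gulati, I.~Nechita, and S.-J.~Park. Factor widths and compositions of DOC maps. arXiv:2612.34631, 2026.

\bibitem[Jia06]{Jia06} T.~Jiang. How many entries of a typical orthogonal matrix can be approximated by independent normals? \emph{Ann. Probab.} 34(4):1497--1529, 2006.

\bibitem[JM19]{JM19} N.~Johnston and O.~MacLean. Pairwise completely positive matrices and conjugate local diagonal unitary invariant quantum states. \emph{Electron. J. Linear Algebra} 35:156--180, 2019.

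\bibitem[MG26]{MG} S.~A.~M\'arquez Gonz\'alez. Toroidal-core certificates for PPT-squared diagonal orthogonal covariant channels. arXiv:2609.32979, 2026.

\bibitem[NP26]{NP} I.~Nechita and S.-J.~Park. Random covariant quantum channels. \emph{Ann. Henri Poincar\'e} 27:847, 2026. Statement numbers refer to arXiv:2403.03667.

\bibitem[Pis12]{Pis12} G.~Pisier. Grothendieck's theorem, past and present. \emph{Bull. Amer. Math. Soc.} 49(2):237--323, 2012.

\bibitem[SN21]{SN21} S.~Singh and I.~Nechita. Diagonal unitary and orthogonal symmetries in quantum theory. \emph{Quantum} 5:519, 2021.

\bibitem[SN22]{SN22} S.~Singh and I.~Nechita. The PPT$^2$ conjecture holds for all Choi-type maps. \emph{Ann. Henri Poincar\'e} 23(9):3311--3329, 2022.

\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}
\end{document}
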